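# Strong Convergence under Separate Divergence Conditions for Split Feasibility Problems over Fixed Point Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Petrot and Suwannaprapa proposed a weakly convergent iteration for a split feasibility problem involving zeros of a sum of monotone operators and fixed points of nonexpansive mappings. We show that an explicit correction of each step, whose length is an arbitrarily small fraction of that step, gives strong convergence whenever a solution exists. Apart from upper bounds on the parameters, we require only one divergent series per constraint, with no relation between the series. These conditions are necessary, already in the plane, for the original iteration. If one inner relaxation parameter stays away from zero, they are necessary for every correction of this type. Two stored iterates suffice for nonexpansive mappings. For continuous quasi-nonexpansive mappings, any number of stored iterates tending to infinity suffices, while no deterministic correction of this type works with a bounded number. A viscosity version is proved under a demiclosedness assumption.

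**Keywords:** split feasibility problem; quasi-nonexpansive mapping; maximal monotone operator; strong convergence; control conditions

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

Censor and Elfving [1] formulated the split feasibility problem, which asks for a point of $C\cap L^{-1}Q$, where $C$ and $Q$ are closed convex sets and $L$ is a bounded linear operator. Its standard solver is the CQ algorithm of Byrne [2],
$$x_{n+1}=P_C\big(x_n-\gamma L^*(I-P_Q)Lx_n\big).$$
Takahashi, Xu and Yao [3] replaced the two projections by a resolvent and a nonexpansive mapping. Zhu, Tang and Chang [4] gave a viscosity method that also handles a sum of monotone operators.

In 2019, Suantai, Petrot and Suwannaprapa [5] studied the problem of finding
$$x^*\in\Gamma:=\bigcap_{i=1}^N F(S_i)\cap(A+B)^{-1}0\cap L^{-1}F(T), \tag{1}$$
where $A$ is $\beta$-inverse strongly monotone, $B$ is maximal monotone, and $T,S_1,\dots,S_N$ are nonexpansive. Their iteration is $x_{n+1}=W_nx_n$, where
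$$W_n=\alpha_nI+(1-\alpha_n)U_{N,n}\cdots U_{1,n}J^B_{\lambda_n}(I-\lambda_nA)\big(I-\gamma_nL^*(I-T)L\big) \tag{2}$$
and $U_{i,n}=(1-\kappa_{i,n})I+\kappa_{i,n}S_i$. Theorem 1 of [5] asserts weak convergence to a point of $\Gamma$ when
$$0<\lambda_n<\beta,\quad 0<a\le\gamma_n\le b_1<\|L\|^{-2},\quad a\le\alpha_n\le b_2<1,\quad \kappa_{i,n}=\kappa_i\in(0,1). \tag{3}$$
Some lower restriction on $\lambda_n$, such as $\inf\lambda_n>0$, must be added: by Theorem 5 below, the assertion fails whenever $\sum\lambda_n^2<\infty$. Theorem 2 of [5] is a strongly convergent viscosity version with constant $\lambda,\gamma,\kappa_i$.

The iteration itself need not converge strongly, by the example of Genel and Lindenstrauss [6]. If the $\kappa_{i,n}$ vary freely, it also includes products of three orthogonal projections in arbitrary order, which can diverge in norm [7].

Several ways of obtaining strong convergence are known. The Haugazeau-type principle of Bauschke and Combettes [8] requires the weak cluster points to be solutions. The shrinking projection method of Takahashi, Takeuchi and Kubota [9] produces a Cauchy sequence directly, but its $n$th step projects onto an intersection of $n$ half-spaces. He, Xu, Dong and Mei [10] choose Halpern weights adaptively for a single nonexpansive mapping. The recent preprint [11] allows vanishing resolvent parameters in a viscosity method, by coupling them with the viscosity weights and assuming demiclosedness. These methods are not designed to keep each step close to the original one.

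In this paper, for a prescribed $\delta\in(0,1/2]$, we construct a sequence with
$$\|x_{n+1}-W_nx_n\|\le\delta\|x_n-W_nx_n\|,\qquad\forall n\in\mathbb N, \tag{4}$$
using no additional operator evaluation or projection. Under the upper bounds (C1) below, it converges strongly to a point of $\Gamma\neq\emptyset$ as soon as
$$\sum_n(1-\alpha_n)\lambda_n^2=\infty,\qquad \sum_n(1-\alpha_n)\gamma_n=\infty,\qquad \sum_n(1-\alpha_n)\kappa_{i,n}=\infty\quad(1\le i\le N). \tag{5}$$
Thus the parameters may vanish at unrelated rates, and the constraints may be used at disjoint times with arbitrarily long gaps. The first series extends the condition of Brézis and Lions [12] for the proximal point algorithm.

Theorem 1 uses two stored iterates and covers all the operators of [5]. Theorem 2 removes demiclosedness by letting the number of stored iterates grow, as slowly as desired. Theorem 3 is a viscosity version. Theorems 5 and 6 show in what sense (5) and the growth of memory are necessary.

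Our correction adapts the optimal averaging of quadratic bounds that Drusvyatskiy, Fazel and Roy [13] used for strongly convex minimization. Estimate (11) is analogous to an inequality of Sakai [14] for quasi-periodic products of orthogonal projections. The alternative in Theorem 1, between finite length and convergence to the projection of the initial point, also occurs in [10].

## 2. Preliminaries

All Hilbert spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2. \tag{6}$$

Let $S:H\to H$ have a nonempty fixed point set $F(S)$. We say that

(i) $S$ is *quasi-nonexpansive* if $\|Sx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in F(S)$, or equivalently $2\langle x-Sx,x-z\rangle\ge\|x-Sx\|^2$;

(ii) $I-S$ is *closed at zero* if $x_k\to x$ and $x_k-Sx_k\to0$ imply $x\in F(S)$;

(iii) $I-S$ is *demiclosed at zero* if the same implication holds with $x_k\rightharpoonup x$.

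Under (i), $F(S)$ is closed and convex. Continuous mappings satisfy (ii), and nonexpansive mappings satisfy (iii).

An operator $A:H\to H$ is *$\beta$-inverse strongly monotone*, with $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$. If in addition $B$ is maximal monotone, then $A+B$ is maximal monotone, so its graph is sequentially weak-strong closed. See [15] for these facts. We write $J_\lambda^B=(I+\lambda B)^{-1}$ for $\lambda>0$ and put $J_0^B=I$.

**Lemma 1** ([16])**.** *Let $a_k\ge0$, $\tau_k\in(0,1)$, $\sum\tau_k=\infty$ and $a_{k+1}\le(1-\tau_k)a_k+\tau_k\sigma_k$. Suppose that $\limsup_j\sigma_{k_j}\le0$ for every subsequence with $\liminf_j(a_{k_j+1}-a_{k_j})\ge0$. Then $a_k\to0$.*

The next fact is standard.

**Lemma 2.** *If $C\subset H$ is nonempty, closed and convex and $x,v\in H$, then $\|x-P_C(x-\lambda v)\|/\lambda$ is nonincreasing in $\lambda>0$.*

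**Proof.** Put $g_\lambda=(x-P_C(x-\lambda v))/\lambda$. Monotonicity of the normal cone gives $\langle g_\lambda-g_\mu,\mu g_\mu-\lambda g_\lambda\rangle\ge0$. By the Cauchy–Schwarz inequality, $(\|g_\lambda\|-\|g_\mu\|)(\mu\|g_\mu\|-\lambda\|g_\lambda\|)\ge0$. For $\lambda\le\mu$, this excludes $\|g_\lambda\|<\|g_\mu\|$. □

## 3. Main Results

We work with the following assumptions.

(A1) $A:H_1\to H_1$ is $\beta$-inverse strongly monotone.

(A2) $B:H_1\to2^{H_1}$ is maximal monotone.

(A3) $L:H_1\to H_2$ is bounded, linear and nonzero.

(A4) $T:H_2\to H_2$ and $S_1,\dots,S_N:H_1\to H_1$ are quasi-nonexpansive, and $I-T$ and all $I-S_i$ are closed at zero.

(A5) $\Gamma\ne\emptyset$.

(A6) $I-T$ and all $I-S_i$ are demiclosed at zero.

The conditions on the parameters are:

(C1) $\alpha_n\in[0,1]$ and, for some $\theta\in(0,1)$, the numbers $\lambda_n/(2\beta)$, $\gamma_n\|L\|^2$ and $\kappa_{i,n}$ lie in $[0,\theta]$.

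(C2) All the series in (5) diverge.

We call $\{\lambda_n^2\},\{\gamma_n\},\{\kappa_{1,n}\},\dots,\{\kappa_{N,n}\}$ the *control sequences*. Under (C2), put $n_1=1$ and let $n_{k+1}>n_k$ be the least integer for which the block $I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfies
$$\sum_{n\in I_k}(1-\alpha_n)\omega_n\ge k\quad\text{for every control sequence }\{\omega_n\}. \tag{7}$$
The end of a block can be recognized without knowing future parameters.

The evaluation of $W_nx_n$ passes through the points
$$v_n^0=x_n,\quad v_n^1=x_n-\gamma_nL^*(I-T)Lx_n,\quad v_n^2=J^B_{\lambda_n}(I-\lambda_nA)v_n^1,\quad v_n^{i+2}=U_{i,n}v_n^{i+1}.$$
It therefore also supplies the numbers
$$G_n=\gamma_n\|(I-T)Lx_n\|^2+\|v_n^1-v_n^2\|^2+\sum_{i=1}^N\kappa_{i,n}\|(I-S_i)v_n^{i+1}\|^2,\qquad E_n=(1-\theta)(1-\alpha_n)G_n.$$

**Lemma 3.** *Assume (A1)–(A5) and (C1). For any $x_n\in H_1$, we have $\|v_n^j-x_n\|^2\le(N+2)G_n$ for all $j$, and*
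$$\|W_nx_n-z\|^2+E_n\le\|x_n-z\|^2,\qquad\forall z\in\Gamma.$$

**Proof.** We omit the index $n$ and put $g=(I-T)Lx$. Since $2\langle g,Lx-Lz\rangle\ge\|g\|^2$ and $\|v^1-x\|^2\le\theta\gamma\|g\|^2$,
$$\|v^1-z\|^2\le\|x-z\|^2-(1-\theta)\gamma\|g\|^2.$$
Put $h=Av^1-Az$. Monotonicity of $B$ and (A1) give
$$2\langle v^1-v^2,v^2-z\rangle\ge2\lambda\langle h,v^2-z\rangle\ge2\lambda\big(\beta\|h\|^2-\|h\|\|v^1-v^2\|\big)\ge-\theta\|v^1-v^2\|^2.$$
Hence $\|v^2-z\|^2\le\|v^1-z\|^2-(1-\theta)\|v^1-v^2\|^2$. By (6),
$$\|v^{i+2}-z\|^2\le\|v^{i+1}-z\|^2-(1-\theta)\kappa_i\|(I-S_i)v^{i+1}\|^2.$$
Adding these inequalities and using convexity of the squared norm proves the second claim. The first follows from $\sum_j\|v^{j+1}-v^j\|^2\le G$. □

**Lemma 4.** *Assume (A1)–(A5), (C1) and (C2). Let $\{x_n\}$ be any sequence with $\sup_k\sum_{n\in I_k}E_n<\infty$. Suppose that, along a subsequence of indices $k$, we have $\max_{n\in I_k}\|x_n-x_{n_k}\|\to0$ and $x_{n_k}\to p$. Then $p\in\Gamma$. Under (A6), the condition $x_{n_k}\to p$ can be replaced by $x_{n_k}\rightharpoonup p$.*

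**Proof.** Fix a control sequence $\{\omega_n\}$. By (7), there are $m_k\in I_k$ with $\omega_{m_k}>0$ and $G_{m_k}/\omega_{m_k}=O(1/k)$. Control sequences are bounded, so $G_{m_k}\to0$. By Lemma 3, every $v^j_{m_k}$ converges to $p$ along the given subsequence, strongly or weakly according to the case.

For $\omega_n=\kappa_{i,n}$, we have $(I-S_i)v_{m_k}^{i+1}\to0$, so $p\in F(S_i)$. For $\omega_n=\gamma_n$, we have $(I-T)Lx_{m_k}\to0$, so $Lp\in F(T)$. For $\omega_n=\lambda_n^2$, the vectors
$$\lambda_n^{-1}(v_n^1-v_n^2)+Av_n^2-Av_n^1\in(A+B)v_n^2$$
tend to zero along $n=m_k$, because $A$ is Lipschitz. Hence $0\in(A+B)p$. □

### 3.1. Strong Convergence Theorems for the Corrected Iteration

We define the correction for general steps, which will be useful in Sections 4 and 5.

**Algorithm 1.** Fix $\delta\in(0,1/2]$ and $x_1$, and set $\varphi_1=0$. At step $n$, we are given a point $w_n$, a number $E_n\ge0$ and a nonempty set $\mathcal C_n\subset\{1,\dots,n\}$ of stored indices. Put $r_n=\|x_n-w_n\|$ and $\psi_n=\varphi_n+E_n$. For $m\in\mathcal C_n$, compute
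$$b_{n,m}=\|w_n-x_m\|,\qquad \Delta_{n,m}=\max\{b_{n,m}^2-\psi_n+\varphi_m,\,0\},$$
$$t_{n,m}=\min\Big\{\frac{\delta r_n}{b_{n,m}},\frac{\Delta_{n,m}}{2b_{n,m}^2}\Big\},\qquad g_{n,m}=t_{n,m}\Delta_{n,m}-t_{n,m}^2b_{n,m}^2,$$
with $t_{n,m}=0$ if $b_{n,m}=0$. Let $g_n=\max_{m\in\mathcal C_n}g_{n,m}$. With the least maximizing index $m$, set
$$x_{n+1}=(1-t_{n,m})w_n+t_{n,m}x_m,\qquad\varphi_{n+1}=\psi_n+g_n. \tag{8}$$

The number $\varphi_n$ is a computable lower bound for the decrease of the squared distance to every solution. The key point is that its increments also control the distance from each stored iterate.

**Lemma 5.** *Let $Z$ be a nonempty subset of a Hilbert space and $D=\operatorname{dist}(x_1,Z)$. Suppose that the inputs of Algorithm 1 satisfy*
$$\|w_n-z\|^2+E_n\le\|x_n-z\|^2,\qquad\forall z\in Z,\ n\in\mathbb N. \tag{9}$$

*(i) The sequence $\{\varphi_n\}$ is nondecreasing, $0\le t_{n,m}\le1/2$, $\|x_{n+1}-w_n\|\le\delta r_n$, and*
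$$\|x_n-z\|^2+\varphi_n\le\|x_1-z\|^2,\qquad\forall z\in Z. \tag{10}$$
*In particular, $\varphi_\infty:=\lim\varphi_n=\sum_n(E_n+g_n)\le D^2$.*

*(ii) If $m\le n$ and $m\in\mathcal C_j$ for all $m\le j<n$, then*
$$\|x_n-x_m\|^2\le\frac{72}{\delta}(\varphi_n-\varphi_m). \tag{11}$$

*(iii) If infinitely many indices $m$ belong to $\mathcal C_n$ for all $n\ge m$, then $\{x_n\}$ converges strongly.*

**Proof.** (i) The definition of $t_{n,m}$ gives $\|x_{n+1}-w_n\|\le\delta r_n$ and
$$g_{n,m}\ge\tfrac12t_{n,m}\Delta_{n,m}\ge0. \tag{12}$$
Thus $\{\varphi_n\}$ is nondecreasing. Consequently $\Delta_{n,m}\le b_{n,m}^2$ and $t_{n,m}\le1/2$. For the chosen index $m$ and $t=t_{n,m}$,
$$\varphi_{n+1}=(1-t)\psi_n+t\varphi_m+t(1-t)b_{n,m}^2.$$
By (6),
$$\|x_{n+1}-z\|^2+\varphi_{n+1}=(1-t)\big(\|w_n-z\|^2+\psi_n\big)+t\big(\|x_m-z\|^2+\varphi_m\big).$$
Now (10) follows from (9) by induction.

(ii) Fix $m$ and put $d_n=\|x_n-x_m\|$ and $K=72/\delta\ge144$. The claim is trivial for $n=m$. Suppose that it holds for $n$ and that $m\in\mathcal C_n$. Write $b=b_{n,m}$ and $P=\varphi_{n+1}-\varphi_m$. From $d_{n+1}\le b+r_n/2$ and $b-d_n\le r_n\le b+d_n$, we obtain
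$$d_{n+1}\le\tfrac32b+\tfrac12d_n,\qquad d_{n+1}\le d_n+\tfrac32r_n. \tag{13}$$

If $b^2\le16P$, then $d_{n+1}\le6\sqrt P+\frac12\sqrt{KP}\le\sqrt{KP}$, as required.

Suppose that $b^2>16P$. Then $\Delta_{n,m}\ge b^2-P\ge b^2/2$, and (12) gives
$$P\ge g_n\ge t_{n,m}b^2/4.$$
Hence $t_{n,m}<1/4\le\Delta_{n,m}/(2b^2)$. It follows that $t_{n,m}=\delta r_n/b$ and $g_n\ge\delta r_nb/4$. If $d_{n+1}\le d_n$, there is nothing to prove. Otherwise (13) gives $d_n<d_{n+1}\le3b$ and
$$d_{n+1}^2-d_n^2\le9r_nb\le\frac{36}{\delta}g_n\le K(\varphi_{n+1}-\varphi_n).$$
This completes the induction.

(iii) For each such $m$, we have $\sup_{n\ge m}\|x_n-x_m\|^2\le K(\varphi_\infty-\varphi_m)$. The right side tends to zero as $m\to\infty$, so $\{x_n\}$ is Cauchy. □

In the next two theorems, Algorithm 1 is run with $w_n=W_nx_n$ and the numbers $E_n$ of Lemma 3, and $D=\operatorname{dist}(x_1,\Gamma)$. Lemmas 3 and 5 then give (4). They also give $\sum E_n\le D^2$, the same residual estimate as for the uncorrected iteration.

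**Theorem 1.** *Assume (A1)–(A6), (C1) and (C2), and take $\mathcal C_n=\{1,n_k\}$ for $n\in I_k$. Then $\{x_n\}$ satisfies (4) and converges strongly to a point of $\Gamma$. Moreover, either the limit is $P_\Gamma x_1$ or $\sum\|x_{n+1}-x_n\|<\infty$.*

**Proof.** The sequence is bounded by (10). By (11),
$$\max_{n\in I_k}\|x_n-x_{n_k}\|^2\le\frac{72}{\delta}(\varphi_\infty-\varphi_{n_k})\to0.$$
Every weak cluster point of $\{x_n\}$ is therefore a weak cluster point of $\{x_{n_k}\}$, and belongs to $\Gamma$ by Lemma 4. Lemma 3 gives $r_n^2\le(N+2)E_n/(1-\theta)\to0$, so the weak cluster points of $\{w_n\}$ also belong to $\Gamma$.

If $\varphi_\infty=D^2$, then (10) with $z=P_\Gamma x_1$ gives $x_n\to P_\Gamma x_1$.

Otherwise put $\sigma=(D^2-\varphi_\infty)/2>0$. Weak lower semicontinuity of the norm gives $\liminf b_{n,1}\ge D$. Hence $\Delta_{n,1}\ge\sigma$ for large $n$. Also $b_{n,1}\le2D$, because $\|w_n-P_\Gamma x_1\|\le D$. By (12), for large $n$,
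$$g_n\ge\frac\sigma2\min\Big\{\frac{\delta r_n}{2D},\frac{\sigma}{8D^2}\Big\}.$$
Since $\sum g_n<\infty$, we get $\sum r_n<\infty$. As $\|x_{n+1}-x_n\|\le\frac32r_n$, the sequence has finite length. Its limit is a weak cluster point and so lies in $\Gamma$. □

**Theorem 2.** *Assume (A1)–(A5) and (C1). Let $\mathcal N\subset\mathbb N$ be any infinite set containing $1$, and take $\mathcal C_n=\mathcal N\cap[1,n]$. Then $\{x_n\}$ satisfies (4) and converges strongly. For all $m_1<m_2<\cdots$ in $\mathcal N$,*
$$\sum_j\|x_{m_{j+1}}-x_{m_j}\|^2\le\frac{72D^2}{\delta}.$$
*If (C2) holds, the limit belongs to $\Gamma$.*

**Proof.** Convergence follows from Lemma 5(iii), and the estimate follows by summing (11). Under (C2), the strong case of Lemma 4 applies to the limit. □

Given any nondecreasing unbounded function $M(n)\ge1$, the set $\mathcal N$ can be chosen so sparse that $|\mathcal C_n|\le M(n)$ for all $n$.

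### 3.2. A Viscosity Theorem

The same control conditions allow us to reach the solution selected in Theorem 2 of [5]. Here we use one averaging step per block and do not impose (4).

**Theorem 3.** *Assume (A1)–(A6), (C1) and (C2). Let $f:H_1\to H_1$ be a contraction with coefficient $\eta\in(0,1)$, and let $s_k\in(0,1)$ satisfy $s_k\to0$ and $\sum s_k=\infty$. Starting from any $x_1$, put $x_{n+1}=W_nx_n$ whenever $n$ and $n+1$ lie in the same block. Write $p_k=x_{n_k}$, let $y_k$ be a point of $\{W_nx_n:n\in I_k\}$ farthest from $p_k$, and start the next block at*
$$p_{k+1}=s_kf(p_k)+(1-s_k)\frac{p_k+y_k}{2}.$$
*Then $\{x_n\}$ converges strongly to the unique point $\bar x$ with $\bar x=P_\Gamma f(\bar x)$.*

**Proof.** Put $a_k=\|p_k-\bar x\|^2$ and $q_k=(p_k+y_k)/2$. Lemma 3 and (6) give
$$\max_{n\in I_k}\|x_n-\bar x\|^2\le a_k,\qquad\sum_{n\in I_k}E_n\le a_k,\qquad\|q_k-\bar x\|^2\le a_k-\tfrac14\|p_k-y_k\|^2. \tag{14}$$
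Thus $\sqrt{a_{k+1}}\le(1-(1-\eta)s_k)\sqrt{a_k}+s_k\|f(\bar x)-\bar x\|$, so $\{a_k\}$ is bounded. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, with $v=s_k(f(\bar x)-\bar x)$, yields
$$a_{k+1}\le(1-(1-\eta)s_k)a_k+2s_k\langle f(\bar x)-\bar x,p_{k+1}-\bar x\rangle.$$
Boundedness and (14) also give $a_{k+1}\le a_k-\frac14\|p_k-y_k\|^2+O(s_k)$.

Consider a subsequence along which $\liminf(a_{k+1}-a_k)\ge0$. Along it, $p_k-y_k\to0$, and hence $p_{k+1}-p_k\to0$. By the choice of $y_k$ and Lemma 4, all weak cluster points of this subsequence of $\{p_k\}$ lie in $\Gamma$. Since $\bar x=P_\Gamma f(\bar x)$, we obtain $\limsup\langle f(\bar x)-\bar x,p_{k+1}-\bar x\rangle\le0$ along the subsequence. Lemma 1 gives $a_k\to0$, and (14) gives $x_n\to\bar x$. □

## 4. Some Deduced Results

Under the hypotheses of [5], only the first series in (5) has to be checked.

**Corollary 1.** *Assume (A1)–(A3) and (A5), let $T,S_1,\dots,S_N$ be nonexpansive, and let the parameters satisfy (3). If $\sum\lambda_n^2=\infty$, then the sequence of Theorem 1 converges strongly to a point of $\Gamma$.*

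**Proof.** Nonexpansive mappings satisfy (A4) and (A6). Condition (C1) holds with $\theta=\max\{1/2,b_1\|L\|^2,\kappa_1,\dots,\kappa_N\}$, and (3) reduces (C2) to $\sum\lambda_n^2=\infty$. □

By Theorem 5(ii), the conclusion fails for some data whenever $\sum\lambda_n^2<\infty$. The next result contrasts with the divergent products of [7].

**Corollary 2.** *Let $C_1,C_2,\dots$ be finitely or countably many closed convex sets with a common point, and let $\{i(n)\}$ take each index infinitely often. Run Algorithm 1 with $w_n=P_{C_{i(n)}}x_n$, $E_n=\|x_n-w_n\|^2$ and $\mathcal C_n$ as in Theorem 2. Then $\{x_n\}$ converges strongly to a point of $\bigcap_iC_i$.*

**Proof.** Condition (9) holds with $Z=\bigcap_iC_i$. By Lemma 5, $x_n\to x^*$ and $E_n\to0$. Thus $w_n\to x^*$, and each closed set $C_i$ contains a subsequence of $\{w_n\}$. □

## 5. Application to Variational Inequality Problems

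Lemma 5 gives strong convergence before the limit is identified. It can therefore be applied to operators that are merely continuous, without monotonicity, uniform continuity or weak continuity.

Let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$ be continuous. We use the step of Tseng [17]. For $x_n\in C$, put $y_n(\lambda)=P_C(x_n-\lambda Ax_n)$. Let $\lambda_n$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
$$\lambda\|Ay_n(\lambda)-Ax_n\|\le\tfrac12\|y_n(\lambda)-x_n\|. \tag{15}$$
With $y_n=y_n(\lambda_n)$, set
$$w_n=P_C\big(y_n-\lambda_n(Ay_n-Ax_n)\big),\qquad E_n=\tfrac34\|x_n-y_n\|^2. \tag{16}$$

**Theorem 4.** *Suppose that $Z=\{z\in C:\langle Ay,y-z\rangle\ge0\ \forall y\in C\}$ is nonempty. For $x_1\in C$, Algorithm 1 with (16) and $\mathcal C_n$ as in Theorem 2 converges strongly to a point $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$.*

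**Proof.** By convexity, the iterates remain in $C$. If $y_n(1)=x_n$, then (15) holds for $\lambda=1$. Otherwise it holds for small $\lambda$, by Lemma 2, continuity of $A$, and $y_n(\lambda)\to x_n$.

Put $u_n=y_n-\lambda_n(Ay_n-Ax_n)$. For $z\in Z$, the projection inequality and $\langle Ay_n,y_n-z\rangle\ge0$ give $\langle x_n-u_n,y_n-z\rangle\ge0$. Therefore
$$\|w_n-z\|^2\le\|u_n-z\|^2\le\|x_n-z\|^2+\|u_n-y_n\|^2-\|x_n-y_n\|^2\le\|x_n-z\|^2-E_n.$$
By Lemma 5, $x_n$ and $y_n$ converge strongly to the same point $x^*$.

If $\lambda_n=1$, then $y_n(1)=y_n$. If $\lambda_n<1$, then (15) fails at $2\lambda_n$, and Lemma 2 gives
$$\|x_n-y_n(2\lambda_n)\|\le2\|x_n-y_n\|,\qquad\|x_n-y_n(1)\|\le2\|Ay_n(2\lambda_n)-Ax_n\|.$$
Continuity at $x^*$ yields $x_n-y_n(1)\to0$. Hence $x^*=P_C(x^*-Ax^*)$. □

## 6. Sharpness Examples

Let $0\le\delta<1$. By a *$\delta$-correction* we mean a deterministic rule of the following form. At step $n$, it knows the parameters and everything computed while evaluating $w_j=W_jx_j$ for $j\le n$. It selects a set $\mathcal C_n\subset\mathcal C_{n-1}\cup\{n\}$, where $\mathcal C_0=\emptyset$. It then selects a point $x_{n+1}$ that satisfies (4) and is a convex combination of $w_n$ and the points $x_m$, $m\in\mathcal C_n$, with positive weight on $w_n$.

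The uncorrected iteration and the methods of Theorems 1 and 2 are $\delta$-corrections.

### 6.1. The Control Conditions

**Theorem 5.** *Fix positive values of $\beta$ and $\|L\|$, and parameters satisfying (C1). Suppose that one of the series in (5) converges. For each statement below, there are linear data on $H_1=H_2=\mathbb R^2$ satisfying (A1)–(A6), with $T,S_i$ nonexpansive and $\Gamma=\{0\}$, for which it holds.*

*(i) The uncorrected iteration from $x_1=(1,0)$ does not converge to $0$.*

*(ii) If $\inf_n\kappa_{1,n}>0$, then for a given $\delta\in[0,1)$, no $\delta$-correction from $x_1=(1,0)$ converges to $0$.*

**Proof.** Put $c_n=1-\alpha_n$, let $L$ be the appropriate multiple of $I$, and take $A=0$. Unless stated otherwise, $B=0$ and $T=S_i=I$.

If $\sum c_n\gamma_n<\infty$, take $T=I/2$. If instead $\sum c_n\kappa_{i,n}<\infty$, take $S_i=I/2$. In either case $W_n=(1-\epsilon_n)I$ with $0\le\epsilon_n<1/2$ and $\sum\epsilon_n<\infty$. By (4), $\|x_{n+1}\|\ge(1-2\epsilon_n)\|x_n\|$, which proves both statements.

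It remains to treat $\sum c_n\lambda_n^2<\infty$. Take $B(p,q)=\varepsilon(-q,p)$ with $\varepsilon>0$, and put $\mu_n=\varepsilon\lambda_n$. Then
$$J^B_{\lambda_n}(p,q)=\frac{(p+\mu_nq,\ q-\mu_np)}{1+\mu_n^2}.$$
For (i), we compute $\|W_nx\|^2=\frac{1+\alpha_n^2\mu_n^2}{1+\mu_n^2}\|x\|^2$. These factors are positive and differ from $1$ by at most $2c_n\mu_n^2$, so their infinite product is positive.

For (ii), take also $S_1(p,q)=(p,0)$, and write $x_n=(p_n,q_n)$. All iterates lie in the unit disc, on which $\|J^B_{\lambda_n}x-x\|\le\mu_n$. Thus $w_n$ is within distance $c_n\mu_n$ of $(p_n,(1-c_n\kappa_{1,n})q_n)$. With $\nu=(1-\delta)\inf\kappa_{1,n}$, condition (4) gives
$$|q_{n+1}|\le(1-\nu c_n)|q_n|+2c_n\mu_n.$$
By convexity, $q_{n+1}^2\le(1-\nu c_n)q_n^2+4c_n\mu_n^2/\nu$. Since $q_1=0$, it follows that $\sum c_nq_n^2\le4\nu^{-2}\sum c_n\mu_n^2$.

The first coordinate of $w_n$ is at least $p_n-c_n(\mu_n|q_n|+\mu_n^2)$. As $x_{n+1}$ is a convex combination of $w_n$ and earlier iterates, induction and the Cauchy–Schwarz inequality give
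$$\inf_np_n\ge1-\sum_nc_n(\mu_n|q_n|+\mu_n^2)\ge1-\Big(1+\frac2\nu\Big)\varepsilon^2\sum_nc_n\lambda_n^2.$$
This is positive for small $\varepsilon$. □

### 6.2. The Number of Stored Iterates

We now show that the memory in Theorem 2 cannot be bounded. The mapping is constructed in response to the rule, as in the resisting oracle method [18]. Slow motion through orthogonal directions goes back to examples such as [6]; here it is nested once for each stored point.

Consider the following game. A player starts with $\xi_0=0\in\ell^2$ and $\rho_0=0$. In round $n\ge1$, an opponent names a set $\mathcal B_n$ with
$$n-1\in\mathcal B_n\subset\mathcal B_{n-1}\cup\{n-1\},\qquad|\mathcal B_n|\le M,$$
where $\mathcal B_0=\emptyset$. The player then chooses $\xi_n\in\ell^2$ and $\rho_n\in\mathbb R$. Let $\{u_j\}_{j\ge0}$ be an orthonormal basis of $\ell^2$.

**Lemma 6.** *For every $M\ge1$ and $\tau>0$, the player can ensure that $\|\xi_n\|\le\tau$, $0\le\rho_n\le\tau^2$,*
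$$\|\xi_n-\xi_m\|^2\le\rho_n-\rho_m,\qquad\forall m\in\mathcal B_n, \tag{17}$$
*and that $\{\xi_n\}$ has no strongly convergent subsequence.*

**Proof.** Subdivide the polygonal path through $0,\frac\tau2u_1,\frac\tau2u_2,\dots$ by points $q_0=0,q_1,q_2,\dots$, with finitely many on each segment. This sequence is weakly null and its norms are eventually bounded away from zero. It therefore has no strongly convergent subsequence.

Fine subdivisions make $\sum\|q_k-q_{k-1}\|^2$ arbitrarily small. We can thus choose the subdivision and a null sequence $\tau_k\in(0,\tau/2]$ so that the numbers
$$\Lambda_0=0,\qquad\Lambda_k=\Lambda_{k-1}+\tau_{k-1}^2+\big(\|q_k-q_{k-1}\|+\tau_k+\tau_{k-1}\big)^2$$
never exceed $\tau^2$.

We use induction on $M$ and divide the play into stages. Stage $k$ begins with the move $(q_k,\Lambda_k)$. Suppose that round $n-1$ belongs to stage $k$.

- If all indices in $\mathcal B_n$ belong to stage $k$, the player begins stage $k+1$. For $M=1$ this always happens.
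- Otherwise at most $M-1$ of these indices belong to stage $k$. The player continues that stage with the strategy for $(M-1,\tau_k)$, translated by $(q_k,\Lambda_k)$, and ignores indices from earlier stages.

Throughout stage $k$, we have $\|\xi_n-q_k\|\le\tau_k$ and $\Lambda_k\le\rho_n\le\Lambda_k+\tau_k^2\le\Lambda_{k+1}$. This gives the stated bounds. In that stage, $\mathcal B_n$ contains only indices from stages $k-1$ and $k$. Inequality (17) holds for the former by the definition of $\Lambda_k$, and for the latter by induction.

If some stage is infinite, the induction hypothesis excludes a strongly convergent subsequence. If all stages are finite, such a subsequence would give one of $\{q_k\}$, because $\tau_k\to0$. □

**Theorem 6.** *Let $H_1=H_2=\mathbb R\times\ell^2\times\ell^2$, $N=1$, $A=B=0$, $L=T=I$, $\alpha_n=0$ and $\lambda_n=\gamma_n=\kappa_{1,n}=1/2$. Let $\delta\in[0,1)$ and $M\in\mathbb N$. For every $\delta$-correction with $|\mathcal C_n|\le M$, there are a starting point and a continuous quasi-nonexpansive mapping $S_1$ with $F(S_1)=\{0\}$ such that $\{x_n\}$ has no strongly convergent subsequence.*

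These data satisfy (A1)–(A5), (C1) and (C2), with $\beta=1$ and $\theta=1/2$.

**Proof.** Here $W_n=(I+S_1)/2$, so the information received at step $n$ is determined by $x_n$ and $w_n$. We first choose the answers $w_n$ and then construct $S_1$.

Use Lemma 6 with $M+1$ in place of $M$, with $\tau=(1-\delta)^2/6$, and with
$$\mathcal B_n=\{m:\ m+1\in\mathcal C_{n-1}\cup\{n\}\}.$$
For $n\ge0$, put $\sigma_n=2^{-n-1}\tau$ and
$$e_n=\frac{(1,\xi_n,\sigma_nu_n)}{\|(1,\xi_n,\sigma_nu_n)\|},\qquad R_n=\rho_n+2\sum_{k<n}\sigma_k^2\le2\tau^2.$$
The projection onto the unit ball is nonexpansive, so (17) gives
$$\|e_n-e_m\|^2\le R_n-R_m,\qquad\forall m\in\mathcal B_n. \tag{18}$$
Start at $x_1=w_0=e_0$. Writing $\epsilon_k=\|x_{k+1}-w_k\|$, we answer at step $n$ with
$$w_n=h_ne_n,\qquad h_n=1-R_n-\tfrac12\sum_{k<n}\epsilon_k^2.$$

First, we claim that $\sum_{k\le n}\epsilon_k^2\le(1-\delta)^2$ for all $n$. This holds for $n=0$, since $\epsilon_0=0$. If it holds for $n-1$, then $1/4\le h_k\le1$ for $k\le n$. Put $d_k=(R_k-R_{k-1})^{1/2}\le1$. For $1\le k\le n$, (18) gives
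$$\|w_k-w_{k-1}\|\le d_k+d_k^2+\tfrac12\epsilon_{k-1}^2\le2d_k+\tfrac{1-\delta}2\epsilon_{k-1}.$$
By (4),
$$\epsilon_k\le\delta\big(\epsilon_{k-1}+\|w_k-w_{k-1}\|\big)\le\tfrac{1+\delta}2\epsilon_{k-1}+2d_k.$$
Minkowski's inequality now yields $(\sum_{k\le n}\epsilon_k^2)^{1/2}\le4\sqrt2\,\tau/(1-\delta)\le1-\delta$. This proves the claim. In particular, $\epsilon_n\to0$ and $1/4\le h_n\le1$ for all $n$.

Next, we show by induction that $\langle x_{n+1},e_n\rangle\ge h_n$. Equality holds for $n=0$. For $m\in\mathcal B_n$, the induction hypothesis and (18) give
$$\begin{aligned}
\langle x_{m+1},e_n\rangle&=\langle x_{m+1},e_m\rangle+\langle x_{m+1}-w_m,e_n-e_m\rangle+h_m\langle e_m,e_n-e_m\rangle\\
&\ge h_m-\epsilon_m\|e_n-e_m\|-\tfrac12\|e_n-e_m\|^2\\
&\ge h_m-\tfrac12\epsilon_m^2-(R_n-R_m)\ \ge\ h_n.
\end{aligned}$$
Thus the half-space $\{x:\langle x,e_n\rangle\ge h_n\}$ contains $x_n$ and all stored iterates. It contains $w_n$, and therefore also $x_{n+1}$. This completes the induction. It also shows that $\|x_n\|\ge1/4$ and
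$$\|2w_n-x_n\|^2=\|x_n\|^2-4h_n\big(\langle x_n,e_n\rangle-h_n\big)\le\|x_n\|^2. \tag{19}$$

The coordinate along $(0,0,u_n)$ vanishes for $x_1,\dots,x_n$ and is positive for $w_n$ and $x_{n+1}$. Hence the $x_n$ are distinct and $w_n\ne x_n$.

A strongly convergent subsequence of $\{x_n\}$ would give one of $\{w_n\}$. The first component of $w_n$ is bounded away from zero, and dividing the second component by it gives $\xi_n$. Lemma 6 therefore excludes such a subsequence.

Finally, choose positive radii $a_n\to0$ so that the closed balls with centers $x_n$ and radii $a_n$ are pairwise disjoint. This is possible, and the family is locally finite, because the $x_n$ are distinct and have no strong cluster point. Define
$$S_1x=\|x\|\sum_n\max\Big\{1-\frac{\|x-x_n\|}{a_n},\,0\Big\}\frac{2w_n-x_n}{\|x_n\|}.$$
This mapping is continuous. By (19), $\|S_1x\|\le\|x\|$, and the inequality is strict unless $x=0$ or $x$ is one of the $x_n$. Since $S_1x_n=2w_n-x_n\ne x_n$, we have $F(S_1)=\{0\}$, and $S_1$ is quasi-nonexpansive. Moreover, $W_nx_n=w_n$ for every $n$, so the rule applied to $S_1$ generates exactly the sequence constructed above. □

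## 7. Conclusions

A correction of arbitrarily small relative size makes the iteration of [5] strongly convergent. Under (C1), it also allows the lower bounds on the step and relaxation parameters to be replaced by the separate divergence conditions (5). When the $\kappa_i$ are constant, as in [5], these conditions are necessary and sufficient for the corrected method to solve every consistent instance of (1).

Two stored iterates suffice under demiclosedness. Without it, an arbitrarily slowly growing memory suffices, and no $\delta$-correction with bounded memory does. This lower bound concerns only the class of rules defined in Section 6. The convergence theorems concern the modified iterations, and we make no claim that the uncorrected iteration converges under (5) in infinite dimensions.
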